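# Guarded learning to optimize can converge to Pareto saddle points and maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarded multi-gradient learning to optimize (GML2O) compares a learned update with a stochastic multi-gradient step and keeps the one whose largest objective increment is smaller. Yang, Yang and Tang proved a first-order guarantee for it that holds for every learned optimizer. We show that this guarantee cannot be raised to second order. We consider $C^3$ objectives, nondegenerate bounded additive gradient noise, step sizes $1/k$, batch sizes of order $k^q$, and exact objective values in the guard.

Suppose there are $M$ objectives in $n$ variables, with $2\le M\le n$ and $q>0$. The fallback alone almost surely does not converge to a regular strict saddle. Yet, from nearby starting points, GML2O converges with positive probability to any regular Pareto critical point that the learned optimizer keeps proposing, even a maximizer of the sum of the objectives.

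For one objective we obtain an exact criterion. Let a critical point have nonsingular Hessian $H$, and let $\Sigma$ be the noise covariance. Some learned optimizer and starting point give convergence to it with positive probability if and only if $\operatorname{tr}(H\Sigma)>0$ or $H$ has an eigenvalue in $(0,(1+q)/2)$.

## 1 Introduction

Gradient methods for multi-objective optimization (MOO) look for a direction along which all objectives decrease. The classical choice is given by the shortest convex combination of the gradients [2]. With sampled gradients this direction is biased, and the bias is usually controlled by growing batches [3] or by gradient tracking [4]. Chen [5] recently improved the first-order rates for methods of both kinds.

Learning to optimize replaces the designed direction by the output of a trained generator. Since little can be proved about such a generator, it is paired with a convergent fallback, and a guard chooses between the two updates. Heaton et al. [6] use fixed-point residuals for this choice, and Prémont-Schwarz et al. [7] use losses. Another approach restricts the generator to a class of convergent algorithms [8].

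Yang, Yang and Tang [1] extended the loss guard to MOO. The fallback of their method GML2O is the dynamic sampling stochastic multiple gradient (DSSMG) method. They showed that, whatever the generator does, the step-weighted sum of squared Pareto criticality measures has finite expectation [1, Theorem 4.2].

For nonconvex problems, criticality is only part of the usual guarantee. Stochastic gradient descent also avoids strict saddles almost surely [9, 10]. The guard never selects an update that scores worse than the fallback, so one might expect GML2O to inherit this property too. We show that it does not. Under the smoothness and noise conditions of Assumption 2.1, we prove the following.

- **Several objectives.** Let $2\le M\le n$ and $q>0$. Every regular Pareto critical point is a possible limit of GML2O, whatever the Hessians at that point (Theorem 4.1). DSSMG avoids all regular strict saddles (Theorem 3.1). Thus no extension of [1, Theorem 4.2] that is valid for all generators can exclude even one regular critical point.
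- **One objective.** A nondegenerate critical point is a possible limit exactly when $\operatorname{tr}(H\Sigma)>0$ or $H$ has an eigenvalue in $(0,(1+q)/2)$ (Theorem 4.2). This covers the boundary cases and constant batches.

Here a possible limit is one reached with positive probability for some generator and starting point. Our generators depend on the problem, but they are simple: they propose a memorized point or a predetermined path. Under the trace condition, exact Newton proposals also work.

To our knowledge, the possible limits of a guarded method have not been characterized before. Theorem 3.1 serves as a baseline and uses the standard stable-set argument; see [11, 12]. The test function in Lemma 4.3 is modelled on those used for exit times from cones [13, 14]. The quantity $\operatorname{tr}(H\Sigma)$ was used in [15] to measure escape from minima.

Section 2 fixes the setting. Section 3 treats the fallback, and Section 4 treats the guarded method. Section 5 gives examples, and Section 6 concludes.

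## 2 Preliminaries

Let $F=(f^1,\dots,f^M)^T:\mathbb R^n\to\mathbb R^M$ have Jacobian $\nabla F$. For a matrix $W$ with rows $w^i$, let $d(W)$ be the point of least norm in their convex hull. The map $d$ is continuous [1, Lemma 4.2], and $x$ is Pareto critical if and only if $d(\nabla F(x))=0$.

We write $a_\pm=\max\{\pm a,0\}$. Positive constants $c,C$ may change from line to line. They do not depend on the iteration or on the realization of the noise.

**Assumption 2.1.** $F$ is $C^3$. A sampled Jacobian at $x$ is $\nabla F(x)+\xi$, where the copies of $\xi$ are independent, identically distributed, bounded and of mean zero. The law of $\xi$ has a density, and its support contains a neighbourhood of $0$.

This assumption holds throughout. Our arguments are local, so the global assumptions of [1] can be added without changing them. Those assumptions require objectives bounded below, with bounded Lipschitz gradients.

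Fix an integer $N_B\ge1$ and $q\ge0$, and put
$$\alpha_k=\frac1k,\qquad N_k=\max\{N_B,\lceil k^q\rceil\},\qquad \gamma=1+q .$$
Let $\bar\xi_k$ be the mean of $N_k$ fresh copies of $\xi$. At the iterate $z_k$, the fallback computes
$$Y_k=\nabla F(z_k)+\bar\xi_k,\qquad x_{k+1}=z_k-\alpha_kd(Y_k).$$
DSSMG sets $z_{k+1}=x_{k+1}$.

A *generator* is a measurable rule that produces a proposal $u_{k+1}$ from $Y_1,\dots,Y_k$ and an independent random seed. The rule may depend on $F$ and $z_1$, so it can reconstruct $z_k$. The proof of [1, Theorem 4.2] places no restriction on this rule. With the score $S(z,y)=\max_i\{f^i(y)-f^i(z)\}$, GML2O sets
$$z_{k+1}=\begin{cases}u_{k+1},& S(z_k,u_{k+1})<S(z_k,x_{k+1}),\\ x_{k+1},&\text{otherwise.}\end{cases}\tag{1}$$

We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on the seed and $\bar\xi_1,\dots,\bar\xi_{k-1}$. The normalized noise $\zeta_k=\sqrt{N_k}\,\bar\xi_k$ has the same positive definite covariance as $\xi$. By Hoeffding's inequality, uniformly in $k$,
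$$\mathbb E e^{\langle a,\zeta_k\rangle}\le e^{C\|a\|^2},\qquad \mathbb P(\|\zeta_k\|>t)\le Ce^{-ct^2}.\tag{2}$$
Also, $\bar\xi_k$ has a density, and its support contains that of $\xi$. We put $\sigma_k=\alpha_k/\sqrt{N_k}$, so that $ck^{-\gamma-1}\le\sigma_k^2\le k^{-\gamma-1}$.

**Definition 2.1** (Regular point, strict saddle). A Pareto critical point $x^*$ is *regular* if $M\le n$, the gradients $\nabla f^i(x^*)$ are affinely independent, and $\sum_i\lambda_i\nabla f^i(x^*)=0$ for weights $\lambda_i>0$ with sum one. Put $H=\sum_i\lambda_i\nabla^2f^i(x^*)$, and let $\Pi$ be the orthogonal projector onto $\ker\nabla F(x^*)$. The point is a *strict saddle* if $\Pi H\Pi$ has a negative eigenvalue.

The rank of $\Pi$ is $n-M+1\ge1$. For $M=1$ every critical point is regular.

A regular strict saddle is not even locally weakly Pareto optimal. To see this, take $v\in\ker\nabla F(x^*)$ with $v^THv<0$. The range of $\nabla F(x^*)$ is $\lambda^\perp$, so some $w$ satisfies
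$$\nabla f^i(x^*)^Tw+\tfrac12v^T\nabla^2f^i(x^*)v=\tfrac12v^THv\quad\text{for all }i.$$
All objectives then decrease along $x^*+tv+t^2w$ for small $t>0$.

**Definition 2.2** (Attainable point). A point $x^*$ is *attainable* if $\mathbb P(z_k\to x^*)>0$ in (1) for some generator and some $z_1$.

**Lemma 2.1.** Let $x^*$ be regular. For $W$ near $\nabla F(x^*)$,
$$d(W)=\Pi(W)W^T\lambda,\qquad \langle w^i,d(W)\rangle=\|d(W)\|^2\quad\text{for all }i,$$
where $\Pi(W)$ is an orthogonal projector that depends smoothly on $W$ and equals $\Pi$ at $\nabla F(x^*)$.

*Proof.* Let $\Pi(W)$ project onto the orthogonal complement of the differences $w^i-w^j$. It is smooth because the rows remain affinely independent. At $\nabla F(x^*)$ the affine hull of the rows contains $0$, so the differences span the row space and $\Pi(W)=\Pi$.

The vector $\Pi(W)W^T\lambda$ is the point of least norm in the affine hull, and it satisfies the second identity. Its barycentric coordinates are continuous in $W$ and equal $\lambda$ at $\nabla F(x^*)$. Hence it lies in the convex hull for nearby $W$. ∎

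## 3 DSSMG

We first check that the fallback has the property that the guarded method will lose.

**Theorem 3.1.** Suppose that $q>0$ or $M=1$. From every starting point, the probability that DSSMG converges to a regular strict saddle is zero.

*Proof.* We may assume $M\le n$. We first show that $z_m$ has a density for $m\ge2$.

Almost every $W$ has independent rows, and then $d(W)\neq0$. Moreover, $d(sWO^T)=sOd(W)$ for $s>0$ and orthogonal $O$. Let $B\subset\mathbb R^n$ be a Borel null set. By polar coordinates, for almost every $W$ we have $sOd(W)\notin B$ for almost every $(s,O)$. Fubini's theorem shows that $d^{-1}(B)$ is null. Since $\bar\xi_{m-1}$ has a density, so does $z_m$.

Fix a regular strict saddle $x^*$, and let $h(x,e)=d(\nabla F(x)+e)$. By Lemma 2.1, $h$ is $C^1$ near $(x^*,0)$, and $A:=D_xh(x^*,0)=\Pi H$. This matrix has the same characteristic polynomial as $\Pi H\Pi$. Split $\mathbb R^n=E_1\oplus E_2$ into its invariant subspaces for the negative and the nonnegative eigenvalues, and let $-4b$ be its largest negative eigenvalue. Scaled Jordan bases give norms such that, for small $\alpha>0$,
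$$|(I-\alpha A)v|\ge(1+3b\alpha)|v|\ \text{ on }E_1,\qquad |(I-\alpha A)v|\le(1+b\alpha)|v|\ \text{ on }E_2 .$$
Give $\mathbb R^n$ the sum of these norms. Choose an open ball $U$ around $x^*$ and $r>0$ such that $|D_xh-A|\le b/2$ for $x\in U$ and $\|e\|\le r$. For $M=1$ we can take $r=\infty$.

Fix a large $m$ and a noise sequence with $\|\bar\xi_k\|\le r$ for $k\ge m$. Consider two trajectories driven by it that stay in $U$ from time $m$ on. Write their difference as $v_{k,1}+v_{k,2}\in E_1\oplus E_2$. Then
$$|v_{k+1,1}|-|v_{k+1,2}|\ge(1+\tfrac52b\alpha_k)|v_{k,1}|-(1+\tfrac32b\alpha_k)|v_{k,2}|\ge(1+2b\alpha_k)(|v_{k,1}|-|v_{k,2}|).$$
Since $\sum\alpha_k=\infty$ and $U$ is bounded, $|v_{m,1}|\le|v_{m,2}|$.

The Borel set of positions at time $m$ whose trajectories stay in $U$ therefore meets each translate of $E_1$ at most once, and so it is null. The point $z_m$ has a density and is independent of the later noise. Hence
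$$\mathbb P(z_k\in U\text{ and }\|\bar\xi_k\|\le r\text{ for all }k\ge m)=0.$$
If $q>0$, then $\bar\xi_k\to0$ almost surely by (2). Countably many of the balls $U$ cover all regular strict saddles, which completes the proof. ∎

## 4 GML2O

We now fix a critical point and translate so that $x^*=0$ and $F(0)=0$.

Call a generator *anchored* if there are $\kappa,r>0$ such that, for every starting point,
$$\|u_{k+1}\|\le\kappa\|z_k\|^2\quad\text{whenever }\|z_k\|\le r.$$
The constant proposal $u_{k+1}=x^*$ is anchored. So is the exact Newton proposal when $M=1$ and $H$ is nonsingular.

Call $k$ a *return time* if $\|z_k\|\le r_k:=k^{-7/4-q}$. The first lemma deals with the early iterations.

**Lemma 4.1.** Let the generator be anchored. Suppose that some $e$ in the support of $\xi$ satisfies
$$S\big(0,-\alpha d(\nabla F(0)+e)\big)>0\quad\text{for all }\alpha\in(0,1].\tag{3}$$
Then for each $m$ there is a ball of starting points around $0$ from which $m$ is a return time with positive probability.

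*Proof.* By continuity there are $s>0$, a ball $U$ around $0$ and a neighbourhood $O$ of $e$ such that $S(z_k,x_{k+1})\ge s$ whenever $k<m$, $z_k\in U$ and $\bar\xi_k\in O$. Shrink $U$ until its radius is at most $\min\{r,r_m,1/\kappa\}$ and $S<s$ on $U\times U$.

With positive probability, $\bar\xi_k\in O$ for all $k<m$. In that case each of these proposals lies in $U$ and is accepted. ∎

### 4.1 Several objectives

At a Pareto critical point, a noisy fallback step typically lowers some objectives and raises others. The guard charges the step for the largest increase. To measure this charge, for a matrix $e$ with rows $e^i$ put
$$e^\lambda=\sum_i\lambda_ie^i,\qquad \Gamma(e)=\max_i\langle e^i-e^\lambda,\Pi e^\lambda\rangle .$$

**Lemma 4.2.** Let $M\ge2$ and let $0$ be regular. Then $\Gamma>0$ almost everywhere. If $\|z\|,\|e\|\le\varepsilon$ with $\varepsilon$ small, and $0<\alpha\le1$, then $d=d(\nabla F(z)+e)$ satisfies $\|d\|\le\|e^\lambda\|+C\|z\|$ and
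$$S(z,z-\alpha d)=\alpha\big\{\Gamma(e)+O(\varepsilon\|z\|+\varepsilon^3+\alpha\|d\|^2)\big\}.\tag{4}$$

*Proof.* The terms defining $\Gamma$ have $\lambda$-average zero. Hence $\Gamma\ge0$, and $\Gamma(e)=0$ forces every term to vanish. In particular, it forces $\langle e^1-e^2,\Pi e^\lambda\rangle=0$. This is a nontrivial polynomial equation, because $\Pi\ne0$ and $(e^1-e^2,e^\lambda)$ ranges over $\mathbb R^n\times\mathbb R^n$.

Lemma 2.1 gives the bound on $\|d\|$ and the expansion $d=\Pi e^\lambda+O(\|z\|+\varepsilon^2)$. It also gives
$$-\langle\nabla f^i(z),d\rangle=\langle e^i,d\rangle-\|d\|^2=\langle e^i-e^\lambda,\Pi e^\lambda\rangle+O(\varepsilon\|z\|+\varepsilon^3).$$
Taylor's formula now yields (4). ∎

The charge is of order $\alpha_k/N_k$, whereas negative curvature contributes only $\alpha_k^2/N_k$. This difference of scales gives our first main result.

**Theorem 4.1.** Let $M\ge2$ and $q>0$. Let $0$ be a regular Pareto critical point, and let the generator be anchored.

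(a) For every $p>0$ and all sufficiently large $m$, if $m$ is a return time, then $\mathbb P_m(z_k\to0)\ge1-m^{-p}$.

(b) From every $z_1$ in some neighbourhood of $0$, we have $\mathbb P(z_k\to0)>0$.

In particular, every regular Pareto critical point is attainable.

*Proof.* (a) Put $\Lambda=3/\min_i\lambda_i$. For large $k$ put
$$J_k=\Big\lfloor\frac{\log k}{4\log\Lambda}\Big\rfloor,\qquad \varepsilon=2k^{-q/2}\log k,\qquad \rho=k^{-1-q/2}\log^3k .$$
Let $G_m$ be the event that $\|\zeta_j\|\le\log j$ for all $j\ge m$. By (2), $\mathbb P(G_m^c)$ decays faster than every power of $m$. We work on $G_m$ and fix a return time $k\ge m$.

We have $\|\bar\xi_j\|\le\varepsilon$ for $k\le j\le k+J_k$. As long as $\|z_j\|\le\varepsilon$, a fallback step has length at most $C\varepsilon/k$. By induction, if $j\le k+J_k$ and the proposals at steps $k,\dots,j-1$ are rejected, then
$$\|z_j\|\le r_k+CJ_k\varepsilon/k\le\rho\le\varepsilon.\tag{5}$$
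If the first acceptance occurs at a step $j<k+J_k$, then $\|z_{j+1}\|\le\kappa\rho^2\le r_{j+1}$. Thus $j+1$ is again a return time.

Suppose instead that all $J_k$ proposals are rejected, and put $a_j=\max_i|f^i(z_j)|$. For $k\le j<k+J_k$, rejection and anchoring give
$$S(z_j,x_{j+1})\le S(z_j,u_{j+1})\le a_j+C\rho^2.\tag{6}$$
Hence $f^i(z_{j+1})\le2a_j+C\rho^2$ for every $i$. The function $\sum_i\lambda_if^i$ has zero gradient at $0$, so (5) also gives $\sum_i\lambda_if^i(z_{j+1})\ge-C\rho^2$. Together these bounds imply
$$a_{j+1}\le\frac{2a_j+C\rho^2}{\min_i\lambda_i}.$$
Since $a_k\le Cr_k$ and $\rho^2=o(r_k)$, we obtain $a_j\le C\Lambda^{j-k}r_k\le Ck^{-3/2-q}$.

Insert this bound and (4) into (6), and multiply by $jN_j$. The result is
$$\Gamma(\zeta_j)\le\eta_k:=C\big(k^{-1/2}+k^{-q/2}\log^3k\big)\qquad(k\le j<k+J_k).\tag{7}$$

Let $B_k$ be the event (7), which depends only on the noise. The $\zeta_j$ converge in law to a nondegenerate Gaussian matrix. The function $\Gamma$ is continuous and positive almost everywhere, and $\eta_k\to0$. Therefore
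$$\pi_k:=\sup_{j\ge k}\mathbb P(\Gamma(\zeta_j)\le\eta_k)\to0 .$$
By independence, $\mathbb P(B_k)\le\pi_k^{J_k}$, which decays faster than every power of $k$.

The event $G_m\setminus\bigcup_{k\ge m}B_k$ is independent of the past at time $m$, and it has probability at least $1-m^{-p}$ for large $m$. On it, every return time $k\ge m$ is followed by another within $J_k$ steps, and (5) holds in between. Hence $z_k\to0$.

(b) By (a) and Lemma 4.1, it suffices to verify (3). Take a unit vector $v$ with $\Pi v=v$, and numbers $b_i$ with $\sum_i\lambda_ib_i=0$ and $\max_ib_i=1$. For $t,\theta>0$ let $e^i=t(\theta+b_i)v$. Then $e^\lambda=t\theta v$ and $\Gamma(e)=t^2\theta$.

By Lemma 4.2, the score in (3) is at least $\alpha t^2(\theta-Ct-C\theta^2)$. This is positive if we first take $\theta$ small and then $t$ small. For small $t$, the matrix $e$ lies in the support of $\xi$. ∎

### 4.2 One objective

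Let $M=1$, write $f=f^1$, and let $\Sigma$ be the covariance of $\xi$. Put $\tau=\operatorname{tr}(H\Sigma)$. The guard now gives
$$f(z_{k+1})=\min\{f(u_{k+1}),f(x_{k+1})\}.\tag{8}$$
The charge $\Gamma$ vanishes, so curvature matters. We describe two mechanisms that make a point attainable, and then show that there are no others.

**Lemma 4.3.** Let $\tau>0$, and let the generator be anchored. There is $\eta>0$ such that $\mathbb P_m(z_k\to0)\ge1-Cm^{-\eta}$ at every sufficiently large return time $m$. Moreover, $\mathbb P(z_k\to0)>0$ from every $z_1$ near $0$.

*Proof.* Put
$$\varepsilon_0=\frac{\tau}{4\operatorname{tr}\Sigma},\qquad Q(z)=\varepsilon_0\|z\|^2-f(z),\qquad V_k=k^\gamma Q(z_k)+\frac2k .$$
Then $\operatorname{tr}(\nabla^2Q(0)\Sigma)=-\tau/2$. Whenever $f(z_k)\le k^{-\gamma-1}$, we have
$$V_k\ge\varepsilon_0k^\gamma\|z_k\|^2+1/k.\tag{9}$$
Call $k$ *good* if $f(z_k)\le k^{-\gamma-1}$ and $V_k\le\delta$, where $\delta\in(0,1]$ will be small.

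At a large good time, $\|u_{k+1}\|^2\le C\delta^2k^{-2\gamma}$. Since $\gamma\ge1$, for small $\delta$ both $f(u_{k+1})$ and $Q(u_{k+1})$ are at most $(k+1)^{-\gamma-1}$. By (8), $f(z_{k+1})\le(k+1)^{-\gamma-1}$, so (9) also holds at $k+1$. If the proposal is accepted, then $V_{k+1}\le3/k$.

Write $V=V_k$, and let $D=(k+1)^\gamma Q(x_{k+1})+2/(k+1)-V$ be the increment under the fallback. The fallback step is $s=-\nabla f(z_k)/k-\sigma_k\zeta_k$. It satisfies $\|s\|\le C/k$, and
$$Q(x_{k+1})-Q(z_k)=\langle\nabla Q(z_k),s\rangle+\tfrac12s^T\nabla^2Q(0)s+O\big((\|z_k\|+1/k)\|s\|^2\big).$$
Both $\nabla f(z_k)$ and $\nabla Q(z_k)$ are $O(\|z_k\|)$. Using (9), $V\le1$ and $k^\gamma\sigma_k^2\asymp1/k$, we get for large $k$
$$\mathbb E_kD\le\frac{CV-c}{k},\qquad |D|\le C\sqrt{V/k}\,(1+\|\zeta_k\|^2).$$
These constants do not depend on $\delta$.

For $1<p\le2$ and all real $t$, we have $|1+t|^p\le1+pt+(p-1)t^2+C|t|^3$ with an absolute constant $C$. Hence
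$$\mathbb E_k|V+D|^p\le V^p+\frac{V^{p-1}}{k}\Big[C\delta-c+C(p-1)+C(kV)^{-1/2}\Big].$$
Fix $\delta$ and $p-1$ so small that $C\delta+C(p-1)\le c/2$. The bracket can then be positive only when $1\le kV\le C$. Taking acceptance into account as well, we obtain at every large good time
$$\mathbb E_kV_{k+1}^p\le V_k^p+Ck^{-p}.$$

A large return time $m$ is good and has $V_m\le3/m$. At the first later time that is not good, $V_k>\delta$. Stopping at that time and applying Markov's inequality shows that it occurs with probability at most $Cm^{1-p}$. If it never occurs, (9) gives $z_k\to0$. This proves the first claim with $\eta=p-1$.

Since $\tau>0$, the matrix $H$ has a positive eigenvalue. A short eigenvector $e$ for it satisfies (3), so Lemma 4.1 gives the second claim. ∎

**Lemma 4.4.** If $H$ has an eigenvalue $\mu\in(0,\gamma/2)$, then $0$ is attainable by a predetermined sequence of proposals.

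*Proof.* Let $v$ be a unit eigenvector for $\mu$, and fix $\beta\in(\mu,\gamma/2)$. For a large $m$, propose $u_k=\max\{k,m\}^{-\beta}v$.

We have $\sum_{i\ge k}\sigma_i^2\le Ck^{-\gamma}$. By (2) and a union bound, with probability at least $1/2$,
$$\Big\|\sum_{i=k}^j\sigma_i\zeta_i\Big\|\le k^{-\gamma/2}\log k\qquad\text{for all }m\le k\le j\le2k.\tag{10}$$

Assume (10), and suppose that $z_k=u_k$ for some $k\ge m$. Let $w_j$ be the trajectory from $w_k=z_k$ that uses only fallback steps. Compare it with
$$y_j=k^{-\beta}\prod_{i=k}^{j-1}(1-\mu/i)\,v,$$
which satisfies $y_{j+1}=y_j-\nabla f(y_j)/j+O(k^{-2\beta}/j)$. For $j\le2k$, as long as the earlier points lie in the unit ball,
$$\|w_j-y_j\|\le C\sum_{i=k}^{j-1}\frac{\|w_i-y_i\|}{i}+k^{-\gamma/2}\log k+Ck^{-2\beta}.$$
Gronwall's inequality gives $\|w_j-y_j\|=o(k^{-\beta})$ uniformly for $k\le j\le2k$. Therefore
$$f(w_{2k})=\tfrac\mu2k^{-2\beta}\big(4^{-\mu}+o(1)\big)>\tfrac\mu2k^{-2\beta}\big(4^{-\beta}+o(1)\big)=f(u_{2k}).$$
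So $z_j=u_j$ for some $k<j\le2k$, and the iterates up to the first such $j$ are $O(k^{-\beta})$. By induction, (10) and $z_m=u_m$ imply $z_k\to0$.

Finally, start at $z_1=u_m$. For large $m$ and small $t>0$, the vector $e=-\nabla f(u_m)-tv$ lies in the support of $\xi$. With this noise the fallback point is $u_m+\alpha_ktv$, whose value exceeds $f(u_m)$. By continuity, the first $m-1$ proposals are all accepted with positive probability. This event is independent of (10). ∎

For the converse we need estimates that hold wherever the generator has placed the iterate.

**Lemma 4.5.** Suppose that $H$ is nonsingular and $\tau\le0$. Write
$$\ell_k=f(z_k),\qquad g_k=\nabla f(z_k),\qquad X_k=f(x_{k+1})-\mathbb E_kf(x_{k+1}).$$
There are a ball $U$ around $0$ and $\theta>0$ such that, for large $k$ and $z_k\in U$,
$$\mathbb E_kf(x_{k+1})\le\ell_k-\frac{1-Ck^{-1/2}}{k}\|g_k\|^2+Ck^{-\gamma-3/2},\tag{11}$$
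$$\mathbb E_ke^{sX_k}\le\exp\Big(\frac{s\|g_k\|^2}{4k}+Ck^{-2}\Big)\quad\text{for }0\le s\le2\theta k^\gamma,\tag{12}$$
$$\mathbb P_k\big(X_k\le-c(\sigma_k\|g_k\|+\sigma_k^2)\big)\ge c.\tag{13}$$

*Proof.* Since $H$ is nonsingular, $\|z_k\|\le C\|g_k\|$ on a small ball. Let $y=z_k-g_k/k$. Then $f(y)=\ell_k-\|g_k\|^2/k+O(\|g_k\|^2/k^2)$ and $\nabla f(y)=g_k+O(\|g_k\|/k)$. Moreover,
$$f(x_{k+1})=f(y)-\sigma_k\langle\nabla f(y),\zeta_k\rangle+\tfrac12\sigma_k^2\zeta_k^TH\zeta_k+O\big(\sigma_k^2\|z_k\|\|\zeta_k\|^2+\sigma_k^3\|\zeta_k\|^3\big).\tag{14}$$
Take expectations, and use $\tau\le0$ and $\sigma_k^2\|g_k\|\le k^{-3/2}\|g_k\|^2+k^{3/2}\sigma_k^4$. This gives (11).

Write $X_k=X'+X''$, where $X'$ is the linear term of (14). By (2), $\mathbb E_ke^{2sX'}\le\exp(C\theta s\|g_k\|^2/k)$. The term $X''$ has mean zero and satisfies $s|X''|\le C(1+\|\zeta_k\|^2)/k$. Hence $\mathbb E_ke^{2sX''}\le1+Ck^{-2}$. The Cauchy–Schwarz inequality gives (12) for small $\theta$.

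The covariance matrix of $(\zeta_k,\zeta_k^TH\zeta_k)$ is positive definite, because $\zeta_k$ has a density and $H\ne0$. For $q=0$ it is constant. For $q>0$ it converges, by (2) and the central limit theorem, to the corresponding Gaussian covariance, which is also positive definite. It is therefore uniformly positive definite.

The remainder in (14) has $L^2$ norm at most $C\sigma_k^2(\|z_k\|+\sigma_k)$. Put $b=\sigma_k\|g_k\|+\sigma_k^2$. For small $U$ and large $k$, it follows that $\mathbb E_kX_k^2\ge cb^2$ and $\mathbb E_kX_k^4\le Cb^4$. Hölder's inequality gives $\mathbb E_k(X_k)_-=\frac12\mathbb E_k|X_k|\ge cb$. The Paley–Zygmund inequality now gives (13). ∎

**Theorem 4.2.** Let $M=1$ and $q\ge0$. A critical point with nonsingular Hessian $H$ is attainable if and only if
$$\operatorname{tr}(H\Sigma)>0\qquad\text{or}\qquad H\text{ has an eigenvalue in }\Big(0,\frac{1+q}{2}\Big).$$

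*Proof.* Lemmas 4.3 and 4.4 prove sufficiency. Suppose that both conditions fail, and fix any generator and starting point. The only property of the guard that we use is $\ell_{k+1}\le f(x_{k+1})$.

We will twice use a consequence of supermartingale convergence: a nonnegative process converges almost surely if its conditional mean increments are bounded above by a summable deterministic sequence.

Every eigenvalue of $H$ satisfies $\mu^2\ge\gamma\mu/2$. Hence $\|\nabla f(z)\|^2\ge\gamma f(z)-C\|z\|^3$ near $0$. If $\|\nabla f(z)\|^2<\gamma f(z)$, then $\|z\|^2\le Cf(z)$ by nonsingularity. After shrinking $U$, we therefore have for $z_k\in U$
$$\|g_k\|^2\ge\big(\gamma-C\sqrt{(\ell_k)_+}\big)(\ell_k)_+\ge\tfrac12(\ell_k)_+,\qquad |\ell_k|\le C\|g_k\|^2.\tag{15}$$

*Step 1: localization.* For $z_k\in U$ we have $|f(x_{k+1})-\ell_k|\le C/k$. The inequality $(a+t)_+^2\le a_+^2+2a_+t+t^2$, together with (11) and (15), gives for large $k$
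$$\mathbb E_k(\ell_{k+1})_+^2\le\Big(1-\frac3{4k}\Big)(\ell_k)_+^2+Ck^{-2}.$$
Thus $k^{1/2}(\ell_k)_+^2$, started at any large time and stopped on leaving $U$, converges almost surely. So on $\{z_k\to0\}$ we almost surely have $\ell_k\le k^{-1/5}$ eventually.

For large $m$, let $T$ be the first $k\ge m$ with $z_k\notin U$ or $\ell_k>k^{-1/5}$. It suffices to prove that
$$E=\{T=\infty,\ \ell_k\to0\}$$
is null for every large $m$.

For $m\le k<T$, (11) and (15) give
$$\mathbb E_kf(x_{k+1})\le(1-\gamma_k/k)\ell_k+Ck^{-\gamma-3/2},\qquad \gamma_k=\gamma-Ck^{-1/10}\in(0,\gamma).$$
Define weights by $c_{k+1}=c_k/(1-\gamma_k/k)$. The ratio $c_k/k^\gamma$ has a positive limit, which we normalize to be $\theta$. Take $m$ so large that $\theta k^\gamma/2\le c_k\le c_{k+1}\le2\theta k^\gamma$ for $k\ge m$. With $V_k=c_k\ell_k$ and $V_k'=c_{k+1}f(x_{k+1})$, we then have
$$V_{k+1}\le V_k',\qquad \mathbb E_kV_k'\le V_k+Ck^{-3/2}\qquad(m\le k<T).\tag{16}$$

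*Step 2: $V_k$ is bounded below on $E$.* Fix $K\ge m$ and $s=\theta K^\gamma$. By (11) and (12),
$$\mathbb E_ke^{s\ell_{k+1}}\le e^{s\ell_k+Ck^{-3/2}}\qquad(K\le k<T).$$
On $E$ we have $e^{s\ell_k}\to1$. Fatou's lemma therefore gives $\mathbb P_K(E)\le C\exp(\theta K^\gamma\ell_K)$ on $\{T>K\}$. By Lévy's zero–one law, the left side tends to one almost surely on $E$. Hence $K^\gamma\ell_K$, and with it $V_K$, is bounded below there.

*Step 3: $V_k$ is bounded above on $E$.* Let $\chi(v)=e^v$ for $v\le0$, and $\chi(v)=1+v$ for $v\ge0$. This function is positive and increasing, with $\chi'\le1$. It satisfies
$$\chi(w)\le\chi(v)+\chi'(v)(e^{w-v}-1),\qquad \chi(w)\le1+w+\tfrac12w_-^2.\tag{17}$$
We claim that
$$\mathbb E_k\chi(V_k')\le\chi(V_k)+Ck^{-3/2}\qquad(m\le k<T).\tag{18}$$

First suppose that $\|g_k\|^2\ge4\gamma\ell_k$. Since $V_k'-V_k=c_{k+1}[f(x_{k+1})-\ell_k+\gamma_k\ell_k/k]$, inequality (11) gives
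$$\mathbb E_k(V_k'-V_k)\le-\frac{c_{k+1}\|g_k\|^2}{2k}+Ck^{-3/2}.$$
By (12) with $s=c_{k+1}$, we get $\mathbb E_ke^{V_k'-V_k}\le1+Ck^{-3/2}$. The first inequality of (17) gives (18).

Now suppose that $\|g_k\|^2<4\gamma\ell_k$. Then $V_k>0$, and for large $k$ Taylor's formula gives
$$f(x_{k+1})\ge\tfrac12\ell_k-C\sqrt{\ell_k}\,\sigma_k\|\zeta_k\|-C\sigma_k^2\|\zeta_k\|^2\ge-C\sigma_k^2\|\zeta_k\|^2 .$$
Thus $\mathbb E_k(V_k')_-^2\le Ck^{-2}$. Here (16) and the second inequality of (17) give (18).

By (16) and (18), $Z_k=\chi(V_{k\wedge T})$ converges almost surely to a finite limit. Together with Step 2, this shows that $V_k$ is almost surely bounded on $E$.

*Step 4: $V_k$ cannot remain bounded.* It remains to show that, for each $a>0$, the event
$$E_a=\{T=\infty,\ |V_k|\le a\text{ for all }k\ge m\}$$
is null. Constants may now depend on $a$.

Put $A=1+a$. For large $K$, define a concave nondecreasing function $\psi$ on $[0,\infty)$ by
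$$\psi(0)=0,\qquad \psi'(u)=\int_{u\wedge A}^A\frac{ds}{|s-1|+K^{-2}}.$$
Then $0\le\psi'\le C\log K$. Let
$$R_k=\psi(Z_k)+\psi'(Z_k)\big(\chi(V_k')-Z_k\big)-\psi\big(\chi(V_k')\big)\ge0 .$$

Suppose that $K\le k<K^2$, $k<T$ and $|V_k|\le a$. Put $h_k=\sqrt{(|V_k|+1/k)/k}$, which is at most $1$ for large $K$. By (15),
$$c_{k+1}(\sigma_k\|g_k\|+\sigma_k^2)\ge ch_k .$$
Since $h_k\ge1/k$, (13) and (16) show that $V_k'\le V_k-ch_k$ with conditional probability at least $c$.

On that event, $\chi(V_k')\le Z_k-h$ with $h=c'h_k$ for a constant $c'\in(0,1]$. The integral form of the Taylor remainder then gives
$$R_k\ge\frac{h^2}{2(|Z_k-1|+h+K^{-2})}\ge\frac ck .$$
The last inequality uses $|Z_k-1|\le|V_k|$, $h\le|V_k|+1/k$ and $K^{-2}\le1/k$.

Combining this with (16) and (18), we obtain for $K\le k<K^2$
$$\mathbb E\psi(Z_{k+1})\le\mathbb E\psi(Z_k)+Ck^{-3/2}\log K-\frac ck\,\mathbb P(E_a).$$
Sum over $k$ and divide by $\log K$. This gives
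$$\mathbb P(E_a)\le C\,\mathbb E\big|Z_K\wedge A-Z_{K^2}\wedge A\big|+CK^{-1/2}.$$
Since $Z_k$ converges almost surely, the right side tends to zero by bounded convergence. Hence $\mathbb P(E_a)=0$. ∎

**Remark 4.1.** For a run started at $k=1$, the positive probabilities above may be small. They approach one when the schedule begins later. In the setting of Theorem 4.1 or Lemma 4.3, use the constant proposal $x^*$ and start at index $m$ from any fixed $z$ with $f^i(z)>f^i(x^*)$ for all $i$. The fallback score is $O(1/m)$, while the proposal has a fixed negative score. For large $m$ the proposal is accepted at once, so $\mathbb P(z_k\to x^*)\to1$ as $m\to\infty$.

**Remark 4.2.** Step sizes $a/k$ reduce to $1/k$ on multiplying $F$ and $\xi$ by $a$. The interval in Theorem 4.2 then becomes $(0,(1+q)/(2a))$, and the trace condition is unchanged.

## 5 Examples

In both examples $\xi$ is uniform on a ball centred at $0$, and the assumptions of [1] on the objectives and the noise hold.

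**Two objectives.** Let $q>0$ and
$$f^1(s,t)=\cos s+\sin t,\qquad f^2(s,t)=\cos s-\sin t .$$
The origin is a regular strict saddle, with $\lambda=(1/2,1/2)$ and $H=\operatorname{diag}(-1,0)$. It is a global maximizer of $f^1+f^2$. Its value $(1,1)$ is strictly dominated by $F(\pi,0)=(-1,-1)$.

By Theorem 3.1, DSSMG almost surely converges to none of the critical points $(0,t)$ with $|t|<\pi/2$. By Theorem 4.1, GML2O with the constant proposal $0$ converges to the origin with positive probability from every nearby starting point.

**One objective.** Let $f(s,t)=a(1-\cos s)-b(1-\cos t)$ with $a,b>0$. At the origin, $H=\operatorname{diag}(a,-b)$, and $\Sigma$ is a multiple of the identity. The fallback avoids this saddle for all parameter values. By Theorem 4.2, the saddle is attainable exactly when $a>b$ or $q>2a-1$.

For $(a,b)=(2,1)$, guarded Newton proposals converge to it with positive probability from nearby starting points, even with a constant batch. For $(a,b)=(1,2)$, no generator attains it when $q\le1$, and some generator attains it for every $q>1$. Faster batch growth can therefore make a saddle attainable.

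## 6 Conclusion

Under Assumption 2.1, the guard of GML2O does not preserve the saddle avoidance of its fallback. With several objectives and growing batches, every regular Pareto critical point is attainable, so no second-order condition at such points can be added to the guarantee of [1] for arbitrary generators. With one objective, the attainable nondegenerate critical points are determined by $\operatorname{tr}(H\Sigma)$, the spectrum of $H$ and the sampling exponent.

These results describe what the guard permits. They do not say how often a particular trained network behaves this way. State-dependent noise, irregular critical points and guards based on sampled objective values are not covered. It would be useful to find a guard that preserves saddle avoidance for every generator while still accepting learned updates at all stages of the run.
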